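# Posterior limits for vectors of Dirichlet processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Dirichlet process is consistent at every distribution. We ask whether the vector of Dirichlet processes of Leisen, Lijoi and Spanò inherits this property when each component generates its own sample. For a non-atomic base measure and proportionally growing sample sizes, we determine the limit of its posterior at every vector of true distributions. Atoms are learned correctly, whereas the non-atomic parts are mixed by an explicit reversible Markov matrix. With two samples of equal size from non-atomic $P_1$ and $P_2$, the first component converges to $\frac23P_1+\frac13P_2$. In the same regime, and at non-atomic truths, we find the limit for every normalized self-decomposable vector of identically distributed gamma random measures, together with a necessary and sufficient condition for consistency. With equal sample sizes, the only member of this class that is consistent at all non-atomic truths has independent components. The Lévy–Clayton vector, which lies outside the class, is consistent at all non-atomic truths.

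**Keywords and phrases:** Bayesian nonparametrics, borrowing of information, completely random measure, Dirichlet process, partial exchangeability, polymatroid, posterior consistency.

## 1. Introduction

Dependent random probability measures allow inference on one population to use data from the others. A common requirement is that each component be marginally a Dirichlet process [6], whose behaviour is well understood: in particular, its posterior concentrates at the true distribution, be it discrete or continuous. One may then expect that borrowing from the other populations fades as all the samples grow. We shall see that for several standard constructions it does not, and we compute what remains in the limit.

### 1.1. Consistency under partial exchangeability

Let $\mathbb X$ be a Polish space, $P_0$ a non-atomic probability measure on it, $c>0$ and $n\ge2$. By a *gamma vector* we mean a vector $\tilde{\boldsymbol\mu}=(\tilde\mu_1,\dots,\tilde\mu_n)$ of completely random measures (CRMs) with joint Lévy intensity $\rho(\mathrm dy)\,cP_0(\mathrm dx)$, where each margin of $\rho$ has density $\mathrm e^{-t}/t$ on $(0,\infty)$. Each $\tilde p_i=\tilde\mu_i/\tilde\mu_i(\mathbb X)$ is then a Dirichlet process with base measure $cP_0$. The model is

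$$X_{i,r}\mid(\tilde p_1,\dots,\tilde p_n)\ \overset{\text{ind}}{\sim}\ \tilde p_i,\qquad r=1,\dots,q_i,\quad i\in[n]=\{1,\dots,n\},\tag{1}$$

with all $q_i\geq1$. Our main example is the vector of Leisen, Lijoi and Spanò [15], henceforth the *LLS vector*, for which

$$\rho(\mathrm dy)=\sum_{i=0}^{n-1}\frac{(n-1)!}{(n-1-i)!}\,\frac{\mathrm e^{-|y|}}{|y|^{i+1}}\,\mathrm dy,\qquad |y|=y_1+\dots+y_n.\tag{2}$$

Suppose that the samples are in fact initial segments of independent i.i.d. sequences with laws $P_1,\dots,P_n$. The posterior *converges to* $(R_1,\dots,R_n)$ if, almost surely, every weak neighbourhood of this vector has posterior probability tending to one. It is *consistent* if $R_i=P_i$ for all $i$. With $N=q_1+\dots+q_n$, we mostly assume that

$$N\to\infty,\qquad q_i/N\to a_i>0\quad(i\in[n]).\tag{3}$$

For a single sample, inconsistency of discrete priors at non-atomic truths is well documented. See [12] for the two-parameter Poisson–Dirichlet process, [14] for species sampling priors, [5] for Gibbs-type priors and [20] for normalized CRMs. Mixtures of Dirichlet processes with unbounded total mass can also fail [8, 17]. The typical cause is that the prior guess keeps a positive weight. This cannot happen here, since unobserved values have expected posterior mass at most $c/q_i$ under $\tilde p_i$.

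For several samples, posterior representations are given in [1, 3], and borrowing is usually quantified by the prior correlation [15, 7]. Consistency theorems such as those in [11] concern kernel mixtures, about which we make no claim. We are not aware of earlier results on the posterior limit in (1) for a dependent gamma vector with distinct components.

### 1.2. Main results and outline of the paper

For the LLS vector we find the limit under (3) at arbitrary $P_1,\dots,P_n$. The posterior is consistent if and only if the non-zero non-atomic parts of the $P_i$ are proportional to one another. For equal sample sizes and non-atomic truths,

$$R_i=\frac{P_i+(P_1+\dots+P_n)}{n+1},\tag{4}$$

whatever $c$ and $P_0$ are. If $n=2$, both truths are non-atomic and $q_2\to\infty$ with $q_2/q_1\to0$, both components converge to $P_1$: the second sample is ignored. By contrast, a discrete $P_i$ is learned as $q_i\to\infty$, regardless of the other samples.

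At non-atomic truths we treat all gamma vectors of the form

$$\rho(A)=\int\lambda(\mathrm ds)\int_0^1\mathbb 1_A(zs)\,\frac{\mathrm dz}{z},\tag{5}$$

where $\lambda$ is a measure on $[0,\infty)^n\setminus\{0\}$ with $\lambda(s_i>t)=\mathrm e^{-t}$ for all $i$ and $t\ge0$. These are the gamma vectors whose vector of total masses is self-decomposable [19, §17], and we call them *self-decomposable*; only (5) will be used. Under (3) the limit is $R_i=\sum_lB_{il}P_l$ for a reversible stochastic matrix $B$. Put

$$d_i=\lambda(s_1=\dots=s_{i-1}=0,\ s_i>0),$$

the proportion of the small atoms of $\tilde p_i$ that are not shared with $\tilde p_1,\dots,\tilde p_{i-1}$. Consistency holds at all non-atomic truths if and only if the samples can be labelled so that

$$\frac{d_1}{a_1}\le\frac{d_2}{a_2}\le\dots\le\frac{d_n}{a_n}.\tag{6}$$

For equal sample sizes this forces independence. Dependence as such is not the obstacle, however: under (3), the Lévy–Clayton gamma vector is consistent at all non-atomic truths for every value of its parameter.

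Section 2 recalls the posterior of a gamma vector and reduces the non-atomic case to a maximization problem. Section 3 solves this problem for self-decomposable vectors. Section 4 is devoted to the LLS vector and Section 5 to the Lévy–Clayton copula.

## 2. The posterior of a gamma vector

Let $x_1,\dots,x_k$ be the distinct observed values, and let $m_{j,i}$ be the frequency of $x_j$ in sample $i$. We use the following known representation; see [13] for $n=1$ and [1, 3] for vectors. Give $U\in(0,\infty)^n$, jumps $J_1,\dots,J_k$ and a vector of measures $\boldsymbol\mu'$ the joint law proportional to

$$\prod_{i=1}^n u_i^{q_i-1}\mathrm e^{-u_iT_i}\,\mathrm du\ \prod_{j=1}^k\Big(\prod_{i=1}^nJ_{j,i}^{m_{j,i}}\Big)\rho(\mathrm dJ_j)\ \mathbb P(\tilde{\boldsymbol\mu}\in\mathrm d\boldsymbol\mu'),\tag{7}$$

where $T_i=\mu_i'(\mathbb X)+\sum_jJ_{j,i}$. Then the posterior of $\tilde{\boldsymbol\mu}$ is the law of $\boldsymbol\mu'+\sum_jJ_j\delta_{x_j}$.

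The total mass of (7) is $c^{-k}\prod_i\Gamma(q_i)$ times the prior probability of the observed partition, so it is finite. It is positive when there are no ties, and for all data in the LLS case. We always use this version of the posterior. If all $P_i\ll P_0$, the choice of version is immaterial. We write $\mathbb E_q$ for posterior expectation, $\to_p$ for convergence in posterior probability, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

Let $\psi(u)=\int(1-\mathrm e^{-\langle u,y\rangle})\rho(\mathrm dy)$ be the Laplace exponent, and set

$$h_i(u)=\int u_iy_i\,\mathrm e^{-\langle u,y\rangle}\rho(\mathrm dy),\qquad H_{il}(u)=\int u_iy_i\,u_ly_l\,\mathrm e^{-\langle u,y\rangle}\rho(\mathrm dy),\qquad A_{li}=\frac{H_{il}}{h_l}.$$

The gamma margins give $0<h_i(u)\le u_i/(1+u_i)$ and $H_{il}\le1$. Rescale the measures by setting $\eta_i=U_i\tilde\mu_i$, $\eta_i'=U_i\mu_i'$ and $Y_{j,i}=U_iJ_{j,i}$. Call $x_j$ a *singleton of sample $l$* if it occurs once in that sample and nowhere else. Three facts can be read from (7).

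**(P1)** The variable $\eta_i(\mathbb X)$ is gamma with shape $q_i$ and independent of $\tilde p_i$. Hence $\mathbb E_q\eta_i=q_i\,\mathbb E_q\tilde p_i$, and $\tilde p_i(g)-\eta_i(g)/q_i\to_p0$ for bounded $g$ as $q_i\to\infty$.

**(P2)** Given $U$, the vectors $Y_1,\dots,Y_k$ are independent, and $\mathbb E_q[\eta_i'(\mathbb X)\mid U]=c\,h_i(U)\le c$.

**(P3)** For a singleton of sample $l$, $\ \mathbb E_q[Y_{j,i}\mid U]=A_{li}(U)$ and $\mathbb E_q[Y_{j,i}^2\mid U]\le2/h_l(U)$.

The last bound uses $\int_0^\infty t^2\mathrm e^{-t}\mathrm dt=2$ if $i=l$, and $t^2\mathrm e^{-t}\le1$ otherwise. Finally, put $\Phi(b)=\sum_ia_i\log b_i$ and $\Phi^*=\sup_u\Phi(h(u))$.

**Lemma 1.** *Consider any gamma vector. If the $P_i$ are non-atomic and (3) holds, then, almost surely, $\Phi(h(U))\to_p\Phi^*$ and each $1/h_i(U)$ is bounded in posterior probability. Moreover, for each bounded measurable $g$, almost surely*

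$$\tilde p_i(g)-\sum_{l=1}^n\frac{a_l}{a_i}\,A_{li}(U)\,P_l(g)\to_p0 .\tag{8}$$

*Proof.* Almost surely all observations are singletons. Thus $U$ has density proportional to $\prod_ih_i^{q_i-1}$ with respect to

$$M(\mathrm du)=\mathrm e^{-c\psi(u)}\prod_i\frac{h_i(u)}{u_i}\,\mathrm du .$$

The measure $M$ is finite, being the marginal of (7) for one singleton in each sample. Since all $\log h_i\le0$, we have $\sum_i(q_i-1)\log h_i(u)=(1+o(1))N\Phi(h(u))$ uniformly in $u$. The non-empty open set $\{\Phi\circ h>\Phi^*-\varepsilon/2\}$ has positive $M$-measure. Therefore the posterior probability of $\{\Phi\circ h<\Phi^*-\varepsilon\}$ tends to zero. The second claim follows from $a_i\log h_i\ge\Phi(h)$.

By (P2) and (P3), given $U$, the contribution of sample $l$ to $\eta_i(g)$ has mean $A_{li}(U)\sum_rg(X_{l,r})$ and variance at most $2q_l\sup g^2/h_l(U)$. Chebyshev's inequality, the strong law, (P1) and the bound on $\eta_i'$ give (8). ∎

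Weak convergence on $\mathbb X$ is determined by countably many bounded functions. To identify the posterior limit it is thus enough to find the limit of $\tilde p_i(g)$ for each bounded $g$.

## 3. Self-decomposable vectors

Throughout this section $\rho$ has the form (5). The total mass $|\lambda|$ of $\lambda$ is at most $n$.

**Example 1.** Let $\lambda$ be the law of $n$ independent standard exponential variables. Then (5) has density $\int_1^\infty v^{n-1}\mathrm e^{-v|y|}\mathrm dv$, which is (2). This representation of the LLS vector is due to Griffin and Leisen [10]. Their compound random measures with gamma margins and gamma scores $G_i$ of shape $\phi>1$ are also covered: take for $\lambda$ the law of $V(G_1,\dots,G_n)$, with an independent $V\sim\mathrm{Beta}(1,\phi-1)$. So are the gamma vectors of [16], which add a common CRM to idiosyncratic ones. For these, $\lambda$ puts mass $\gamma\in(0,1)$ on each axis and $1-\gamma$ on the diagonal. □

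### 3.1. A conservation law

For given $u$ and $s$, write $t=\langle u,s\rangle$ and $\xi_i=u_is_i/t$, so that $\xi$ is a probability vector. The substitution $r=zt$ in (5) gives

$$h_i(u)=\int\xi_i\,(1-\mathrm e^{-t})\,\mathrm d\lambda,\qquad H_{il}(u)=\int\xi_i\xi_l\,\big(1-(1+t)\mathrm e^{-t}\big)\,\mathrm d\lambda .\tag{9}$$

It also shows that, given $U=u$, one has $Y_j=r\xi$, where $(r,s)$ has law proportional to

$$r^{|m_j|-1}\mathrm e^{-r}\,\mathbb 1(0<r<t)\prod_i\xi_i^{m_{j,i}}\ \mathrm dr\,\lambda(\mathrm ds).$$

Given $s$, the variable $r=|Y_j|$ is gamma with shape $|m_j|$, conditioned to be less than $t$. Hence

$$\beta_j:=|m_j|-\mathbb E_q\big[\,|Y_j|\ \big|\ U\big]\ge0 .$$

For a singleton, $\mathbb E[r^2\mid s]/\mathbb E[r\mid s]$ is the mean of a truncated gamma variable with shape 2, so it is at most 2. Thus, for a singleton of sample $l$,

$$\sum_iA_{li}\le1,\qquad \mathbb E_q[Y_{j,i}^2\mid U]\le2A_{li}(U).\tag{10}$$

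Let $\hat P_i$ be the empirical distribution of sample $i$.

**Proposition 1.** *For any data whose partition has positive prior probability, $\sum_j\mathbb E_q\beta_j\le c|\lambda|$ and*

$$\Big\|\sum_i\frac{q_i}N\,\mathbb E_q\tilde p_i-\sum_i\frac{q_i}N\,\hat P_i\Big\|\le\frac{c|\lambda|}{N}.$$

*Proof.* By (P1) and (P2), $N=\sum_j(|m_j|-\mathbb E_q\beta_j)+c\,\mathbb E_q|h(U)|$. Since $\sum_j|m_j|=N$ and $|h|\le|\lambda|$, the first claim follows. By (P1) again, the displayed distance equals $\sum_j\mathbb E_q\beta_j/N$. ∎

Up to a bounded total loss, then, each observed value keeps its count, and borrowing can only redistribute that count among the samples.

### 3.2. The limit at non-atomic truths

For $S\subset[n]$, put $b(S)=\sum_{i\in S}b_i$ and $f(S)=\lambda(s_i>0\text{ for some }i\in S)$. The function $f$ is submodular. By (9), every $h(u)$ lies in the polymatroid

$$\mathcal K=\{b\in[0,\infty)^n:\ b(S)\le f(S)\text{ for all }S\subset[n]\}.$$

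Let $\mathcal K_0=\{b\in\mathcal K:|b|=|\lambda|\}$. A set $S$ is *tight* for $b$ if $b(S)=f(S)$. Two indices belong to the same *block* of $b$ if no tight set contains exactly one of them.

**Proposition 2.** *Let the $P_i$ be non-atomic and let (3) hold. The unique maximizer $b$ of $\Phi$ on $\mathcal K$ belongs to $\mathcal K_0$, and $H^b=\lim_{h(u)\to b}H(u)$ exists. The posterior converges to*

$$R_i=\sum_{l=1}^nB_{il}P_l,\qquad B_{il}=H^b_{il}/b_i .$$

*The matrix $B$ is stochastic and satisfies $a_iB_{il}=a_lB_{li}$, and its irreducible classes are the blocks of $b$. The posterior is consistent if and only if $P_i=P_l$ whenever $i$ and $l$ are in the same block.*

The point $b$ is known in combinatorial optimization as Fujishige's lexicographically optimal base [9]. The difficulty is that $\Phi^*$ is not attained, and the coordinates of $U$ may diverge at different rates. The next lemma deals with this. Its uniqueness step adapts a familiar argument on $I$-projections [4].

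**Lemma 2.** *Let $b\in\mathcal K_0$.*

(i) *There is a sequence $u^{(\nu)}$ with $h(u^{(\nu)})\to b$.*

(ii) *There is a function $s\mapsto\xi^b(s)$, with probability vectors as values and $\int\xi^b\mathrm d\lambda=b$, such that along every such sequence $H_{il}\to H^b_{il}:=\int\xi_i^b\xi_l^b\,\mathrm d\lambda$.*

(iii) *The connected components of the graph $\{(i,l):H^b_{il}>0\}$ are the blocks of $b$. They can be listed so that every initial union is tight.*

*Proof.* (i) The function $\Psi(\theta)=\int\log\big(\sum_i\mathrm e^{\theta_i}s_i/|s|\big)\,\mathrm d\lambda$ is finite and convex on $\mathbb R^n$. By (9), $h(v\,\mathrm e^\theta)\to\nabla\Psi(\theta)$ as the scalar $v\to\infty$. By dominated convergence,

$$\lim_{v\to\infty}\frac{\Psi(v\theta)}v=\int\max_{i:s_i>0}\theta_i\ \mathrm d\lambda\ \ge\ \langle\theta,b\rangle .$$

For $\theta\ge0$ the inequality follows by integrating $f(S)\ge b(S)$ over the sets $S=\{i:\theta_i>x\}$, $x>0$. It extends to all $\theta$ because $|b|=|\lambda|$. Hence the convex function $\Psi(\theta)-\langle\theta,b\rangle+\varepsilon(1+\langle\theta,\theta\rangle)^{1/2}$ diverges along every ray from the origin, and so has a minimizer. There, $\nabla\Psi$ is within $\varepsilon$ of $b$.

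(ii) Along the sequence, $\int\mathrm e^{-t}\mathrm d\lambda=|\lambda|-|h|\to0$. Thus $t\to\infty$ in $\lambda$-measure, and the factors involving $t$ in (9) may be replaced by 1.

Pass to a subsequence along which all ratios $u_i/u_l$ converge in $[0,\infty]$. This splits $[n]$ into ordered *levels* and gives weights $w_i>0$, such that $u_i/u_l\to w_i/w_l$ within a level and $u_i/u_l\to\infty$ when $i$ is in an earlier level than $l$. Then $\xi$ converges pointwise to a function $\xi'$. On the first level where $s$ does not vanish, $\xi_i'(s)$ is proportional to $w_is_i$, and elsewhere it is zero. Moreover $\int\xi'\mathrm d\lambda=b$ and $H_{il}\to\int\xi'_i\xi'_l\,\mathrm d\lambda$. Since $\xi_i'(s)=0$ when $s_i=0$,

$$S\text{ is tight}\iff \xi'(s)\text{ is carried by }S\text{ for a.e. }s\text{ that does not vanish on }S.\tag{11}$$

In particular, initial unions of levels are tight.

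Let $\xi''$, with weights $w''_i$, be any other limit obtained in this way. Apply (11) to $\xi''$ and the initial unions of the levels of $\xi'$. This shows that the support of $\xi''(s)$ is contained in that of $\xi'(s)$ for a.e. $s$. By symmetry the supports agree. On the common support, $\log(\xi_i'/\xi_i'')-\log(w_i/w_i'')$ does not depend on $i$. Summing over that support,

$$\int\sum_i(\xi'_i-\xi''_i)\log\frac{\xi_i'}{\xi_i''}\,\mathrm d\lambda=\sum_i(b_i-b_i)\log\frac{w_i}{w_i''}=0 .$$

Every term on the left is non-negative, so $\xi'=\xi''$ a.e. We call this common limit $\xi^b$.

(iii) If a tight set contains $i$ but not $l$, then (11) gives $\xi_i^b\xi_l^b=0$ a.e. So each component lies in a block. Conversely, each component lies in one level, and the support of $\xi^b(s)$ lies in one component for a.e. $s$. List the components in an order compatible with the levels. By (11) and the form of $\xi'$, each initial union is tight. These unions separate any two components. ∎

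*Proof of Proposition 2.* The maximizer exists, is positive and is unique, by compactness and strict concavity. Each $i$ lies in a tight set, since otherwise $b_i$ could be increased. If $S$ and $T$ are tight, then

$$b(S\cup T)\ge f(S)+f(T)-f(S\cap T)\ge f(S\cup T),$$

so $S\cup T$ is tight. Therefore $b\in\mathcal K_0$, and $\Phi^*=\Phi(b)$ by Lemma 2(i). Lemma 1 now gives $h(U)\to_pb$, and Lemma 2(ii) gives $H(U)\to_pH^b$. By (8), the limiting weight of $P_l$ in $\tilde p_i$ is $a_lH^b_{il}/(a_ib_l)$.

If $i\neq l$ are in the same block, a small amount can be moved between $b_i$ and $b_l$ in either direction without leaving $\mathcal K$. Optimality then gives $a_i/b_i=a_l/b_l$. For indices in different blocks, $H^b_{il}=0$. Hence the weight equals $B_{il}$, and $a_iB_{il}=a_lB_{li}$. The rows of $B$ sum to one because $|\xi^b|=1$, and its classes are given by Lemma 2(iii).

Finally, consistency means that $(P_i(A))_{i\in[n]}$ is fixed by $B$ for every set $A$. By the maximum principle, such a vector is fixed if and only if it is constant on each class. ∎

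**Proposition 3.** *Under (3), a self-decomposable vector is consistent at all non-atomic truths if and only if (6) holds for some labelling of the samples. If $a_1=\dots=a_n$, this happens if and only if $\tilde\mu_1,\dots,\tilde\mu_n$ are independent.*

*Proof.* By Proposition 2, we must decide when every block has one element. For any labelling, the events defining $d_1,\dots,d_n$ partition the domain of $\lambda$, and so $d\in\mathcal K_0$.

Suppose (6) holds. Since $d_1=1$, all $d_i$ are positive, and $v_i=a_i/d_i$ is non-increasing. Put $v_{n+1}=0$. For $x\in\mathcal K$,

$$\Phi(x)-\Phi(d)\le\sum_iv_i(x_i-d_i)=\sum_i(v_i-v_{i+1})\big(x([i])-f([i])\big)\le0 .$$

Thus $b=d$. Every $[i]$ is tight for $d$, so every block has one element.

Conversely, if every block has one element, Lemma 2(iii) gives a labelling with $b=d$. Exchanging the positions of samples $i$ and $i+1$ moves some amount $\delta\ge0$ from $d_i$ to $d_{i+1}$ and yields another point of $\mathcal K$. If $a_{i+1}/d_{i+1}>a_i/d_i$, optimality and the convexity of $\mathcal K$ force $\delta=0$, so the identity $b=d$ survives the exchange. Finitely many such exchanges produce (6).

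For equal $a_i$, condition (6) says that all $d_i=1$, because $d_i\le1=d_1$. Equivalently, $\lambda$, and hence $\rho$, is carried by the axes, which is independence. ∎

**Example 2.** Take the vector of [16] from Example 1, with $n=2$ and $a_1\ge a_2$. It is consistent at all non-atomic truths exactly when $a_2/a_1\le\gamma$. Otherwise $b=(1+\gamma)a$, and $\xi^b_i=(b_i-\gamma)/(1-\gamma)$ on the diagonal, whence

$$a_1B_{12}=a_2B_{21}=\frac{(a_1-\gamma a_2)(a_2-\gamma a_1)}{1-\gamma^2}.$$

Here it is imbalance that restores consistency. For the gamma scores of Example 1 and equal sample sizes, $\xi^b$ is Dirichlet$(\phi,\dots,\phi)$, so $B_{il}=(\phi+\delta_{il})/(n\phi+1)$. □

## 4. The LLS vector

Now $\lambda$ is the law of independent standard exponentials $E_1,\dots,E_n$, and $\mathcal K_0$ is the unit simplex. Write $J_j=z_js_j$ as in (5). Given $U$ and $z_j$, the coordinates of $s_j$ are independent gamma variables with shapes $m_{j,i}+1$ and rates $1+U_iz_j$. Therefore

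$$Y_{j,i}=\pi_{j,i}\,G_{j,i},\qquad \pi_{j,i}=\frac{U_iz_j}{1+U_iz_j},\tag{12}$$

where the $G_{j,i}$ are independent standard gamma variables with shapes $m_{j,i}+1$, independent of $U$ and the $z_j$. It follows that

$$0\le Y_{j,i}\le G_{j,i},\qquad\sum_i\mathbb E_q(G_{j,i}-Y_{j,i})=n+\mathbb E_q\beta_j,\qquad\sum_j\mathbb E_q\beta_j\le c .\tag{13}$$

These relations control repeated values without any knowledge of $U$.

### 4.1. Finite-sample bounds

Let $k_i$ be the number of distinct values in sample $i$. Let $p_i^\circ$ be its Bayesian bootstrap [18], which gives these values Dirichlet weights with parameters $m_{j,i}$.

**Proposition 4.** *For the LLS vector and any data, there is a coupling of the posterior of $\tilde p_i$ with $p_i^\circ$ such that*

$$\mathbb E_q\|\tilde p_i-p_i^\circ\|\le\frac{4(nk_i+c+1)}{q_i}.$$

*If $P_i$ is discrete and $q_i\to\infty$, then $\mathbb E_q\|\tilde p_i-P_i\|\to0$ almost surely, whatever the other samples and their sizes.*

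*Proof.* Write $G_{j,i}$ as the sum of a gamma variable $G^\circ_{j,i}$ with shape $m_{j,i}$ (zero if $m_{j,i}=0$) and an independent exponential variable. Normalizing $\eta_i^\circ=\sum_jG^\circ_{j,i}\delta_{x_j}$ gives $p_i^\circ$. By (13), the positive part of $\eta_i^\circ-\eta_i$ has expected mass at most $nk_i+c$. Both measures have expected total mass $q_i$, so the total mass $\Delta$ of $|\eta_i^\circ-\eta_i|$ has mean at most $2(nk_i+c)$.

On $\{\eta_i(\mathbb X)\ge q_i/2\}$ we have $\|\tilde p_i-p_i^\circ\|\le\Delta/\eta_i(\mathbb X)\le2\Delta/q_i$. The complementary event has probability at most $4/q_i$, by Chebyshev's inequality. This proves the bound.

For discrete $P_i$ and any finite set $F$, the number $k_i$ is at most $|F|$ plus the number of observations outside $F$. Hence $k_i/q_i\to0$ almost surely. Also $p_i^\circ\{x\}\to_pP_i\{x\}$ for each atom $x$, so $\mathbb E_q\|p_i^\circ-P_i\|=\sum_x\mathbb E_q(P_i\{x\}-p_i^\circ\{x\})^+\to0$. ∎

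### 4.2. Arbitrary true distributions

Write $P_i=\alpha_i+\kappa_iQ_i$, where $\alpha_i$ is purely atomic and $Q_i$ is a non-atomic probability measure. Let $I=\{i:\kappa_i>0\}$.

**Proposition 5.** *For the LLS vector under (3), the posterior converges to $(R_1,\dots,R_n)$, where $R_i=P_i$ for $i\notin I$ and*

$$R_i=\alpha_i+\kappa_i\sum_{l\in I}B_{il}\,Q_l,\qquad B_{il}=\frac{\mathbb E[\xi_i\xi_l]}{\mathbb E[\xi_i]}\qquad(i\in I).$$

*Here $\xi_i=w_iE_i/\sum_{l\in I}w_lE_l$, and the weights $w_i>0$ are determined, up to a common factor, by*

$$\mathbb E[\xi_i]=b_i:=\frac{a_i\kappa_i}{\sum_la_l\kappa_l}.\tag{14}$$

*The posterior is consistent if and only if the $Q_i$, $i\in I$, all coincide.*

System (14) has the form of the market share equations of a mixed logit model [2]. In the presence of ties, Lemma 1 no longer applies. We shall instead locate $U$ through the requirement that every $\tilde p_i$ have total mass one.

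**Lemma 3.** *Let $b$ be a probability vector, written as a row. If $bA(u^{(\nu)})\to b$, then $h(u^{(\nu)})\to b$.*

*Proof.* Put $\sigma_l=\sum_iA_{li}\le1$ and $\epsilon=\prod_i(1+u_i)^{-1}$. By (9),

$$|h|=1-\epsilon,\qquad h_l(1-\sigma_l)=\int u_ls_l\,\mathrm e^{-t}\,\mathrm d\lambda=\frac{u_l}{1+u_l}\,\epsilon .$$

Since $h_l\le u_l/(1+u_l)$, we obtain

$$\epsilon\le1-\sigma_l,\qquad h_l\le h_l\sigma_l+\epsilon .\tag{15}$$

Let $*$ be an index maximizing $u_i$. For a singleton of sample $l$, (12) gives $A_{li}=(1+\delta_{il})\,\mathbb E[\pi_{j,i}\mid U=u]$. As $\pi_{j,i}\le\pi_{j,*}$,

$$\sigma_l\le(n+1)A_{l*}\qquad(l\in[n]).\tag{16}$$

Pass to a subsequence along which $*$ is fixed, $A\to\bar A$ and $h\to\bar h$. Let $S$ be the support of $b$. Since $\bar A$ is substochastic and $b\bar A=b$, its rows indexed by $S$ sum to one and vanish outside $S$. By (16), $*\in S$, and the restriction of $\bar A$ to $S$ has a positive column. Hence $b$ is the only invariant probability vector of this restriction.

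By (15), $\epsilon\to0$, so $|\bar h|=1$. For $i\notin S$, (15), (16) and the symmetry of $H$ give

$$h_i\le(n+1)h_iA_{i*}+\epsilon=(n+1)h_*A_{*i}+\epsilon\to0 .$$

Thus $\bar h$ is carried by $S$. It is invariant because $\bar h_l\bar A_{li}=\bar h_i\bar A_{il}$. Therefore $\bar h=b$. ∎

*Proof of Proposition 5.* If $I$ is empty, apply Proposition 4. Otherwise let $D$ be the countable set of all atoms of $P_1,\dots,P_n$. Almost surely, all observations outside $D$ are singletons, and the number $k_D$ of distinct observed values in $D$ is $o(N)$. Fix $g$ with $|g|\le1$. By (13) and the independence of the $G_{j,i}$,

$$\mathbb E_q\Big|\sum_{x_j\in D}g(x_j)(Y_{j,i}-m_{j,i})\Big|\le(nk_D+c)+k_D+(q_i+k_D)^{1/2}=o(N).$$

By (10), the contribution to $\eta_i(g)$ of the observations outside $D$ has variance at most $2N$ given $U$. With (P1)–(P3) and the strong law, this yields

$$\tilde p_i(g)-\alpha_i(g)-\frac1{a_i}\sum_{l\in I}a_l\kappa_l\,A_{li}(U)\,Q_l(g)\to_p0 .\tag{17}$$

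Taking $g=1$ gives $bA(U)\to_pb$, with $b$ as in (14) and $b_i=0$ outside $I$. By Lemma 3, $h(U)\to_pb$, and by Lemma 2, $H(U)\to_pH^b$.

Since $\lambda$-almost every $s$ is positive, the construction in Lemma 2 shows that $\xi^b$ is carried by the first level and is proportional to $(w_is_i)$ there. This level must be $I$, and the weights solve (14). Any solution $w$ of (14), extended by zero, arises from the sequence $u_i^{(\nu)}=\nu w_i+1$. So the uniqueness of $\xi^b$ gives uniqueness of the weights up to scale.

Substituting $A_{li}(U)\to_pH^b_{il}/b_l$ in (17) gives the stated limit. All entries of $B$ are positive, so the last assertion follows as in Proposition 2. ∎

**Example 3.** If all $b_i=1/n$, then $\xi$ is uniform on the simplex and $B_{il}=(1+\delta_{il})/(n+1)$, which gives (4). Each singleton divides its unit count among the samples according to Laplace's rule of succession.

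For distinct weights, $\mathbb E\log\sum_iw_iE_i$ equals, up to an additive constant,

$$\sum_i\frac{w_i^{n-1}\log w_i}{\prod_{l\ne i}(w_i-w_l)} .$$

This is the Laplace exponent found in [15], with $\log w_i$ in place of $\log(1+w_i)$. In the variables $\log w_i$, its gradient is $b$ and its Hessian is $\operatorname{diag}(b)-H^b$. For $n=2$ and $w_1/w_2=\mathrm e^{2\tau}$,

$$b_1=\frac12+\frac{\sinh2\tau-2\tau}{4\sinh^2\tau},\qquad b_1B_{12}=b_2B_{21}=\frac{\tau\coth\tau-1}{2\sinh^2\tau}.$$

For non-atomic truths and sample sizes in the ratio $9:1$, this gives $B_{21}\approx0.66$. □

### 4.3. Unbalanced samples

In contrast with Example 2, imbalance makes matters worse for the smaller sample.

**Proposition 6.** *Consider the LLS vector with $n=2$ and non-atomic $P_1,P_2$. If $q_2\to\infty$ and $q_2/q_1\to0$, the posterior converges to $(P_1,P_1)$.*

*Proof.* By (P1) and (P3), $q_1\mathbb E_qA_{12}\le q_2$. By Proposition 1, $q_1\mathbb E_q(1-A_{11}-A_{12})\le c$. Lemma 3, with $b=(1,0)$, then gives $h(U)\to_p(1,0)$. Hence $U_1\to_p\infty$. With $v=u_2/u_1$, (9) gives

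$$h_2(u)\ge\mathbb E\Big[\frac{vE_2}{E_1+vE_2}\,(1-\mathrm e^{-u_1E_1})\Big],\qquad H_{22}(u)\le\int_0^\infty\Big(\frac{vx}{1+vx}\Big)^2\frac{\mathrm dx}{(1+x)^2}\le v .$$

The first inequality forces $U_2/U_1\to_p0$. By Fatou's lemma and $\mathbb E[E_2/E_1]=\infty$, it also shows that $h_2(u)/v\to\infty$ as $u_1\to\infty$ and $v\to0$. Therefore $A_{22}(U)\to_p0$.

The expected mass of the second sample is thus $\mathbb E_qA_{22}\to0$ under $\tilde p_2$, and at most $q_2/q_1\to0$ under $\tilde p_1$. In view of (P2), both components concentrate on the first sample. For $|g|\le1$, the sum of $(g(x_j)-\hat P_1(g))\,Y_{j,i}$ over that sample has mean zero given $U$. By (10), its second moment is at most $8q_1\mathbb E_qA_{1i}\le8q_i$. Dividing by $q_i$ and using (P1) gives $\tilde p_i(g)\to_pP_1(g)$. ∎

## 5. Comparison with the Lévy–Clayton copula

Let $\Lambda(y)=\int_y^\infty\mathrm e^{-t}t^{-1}\mathrm dt$. The Lévy–Clayton gamma vector with parameter $\vartheta>0$ is defined by

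$$\rho\Big(\prod_i(y_i,\infty)\Big)=C\big(\Lambda(y_1),\dots,\Lambda(y_n)\big),\qquad C(x)=\Big(\sum_ix_i^{-\vartheta}\Big)^{-1/\vartheta};$$

see [15, Section 4] for $n=2$. As in the LLS vector, its components share all their atoms, and they approach complete dependence as $\vartheta\to\infty$. The next result shows that neither feature determines how much is borrowed in large samples.

**Proposition 7.** *For every $\vartheta>0$, under (3), the Lévy–Clayton gamma vector is consistent at all non-atomic truths.*

*Proof.* Let $\omega_1,\dots,\omega_n$ be i.i.d. Weibull variables with shape $\vartheta$ and mean one, independent of the standard exponentials $E_i$. Then $C(x)=\mathbb E\min_i\omega_ix_i$. Thus $\rho$ is the integral over $r>0$ of the law of $(\Lambda^{-1}(r/\omega_i))_{i\in[n]}$. Put $Z_i=\omega_i\Lambda(E_i/u_i)$. Since $\mathbb P(Z_i\le r\mid\omega)=\exp\{-u_i\Lambda^{-1}(r/\omega_i)\}$, we get $\psi(u)=\mathbb E\max_iZ_i$. Each $Z_i$ is $\omega_i$-Lipschitz in $\log u_i$, and ties have probability zero. So we may differentiate under the expectation:

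$$h_i(u)=u_i\,\partial_i\psi(u)=\mathbb E\big[\omega_i\,\mathrm e^{-E_i/u_i};\ Z_i=\max_lZ_l\big].$$

Let $v\in(0,\infty)^n$ minimize $\mathbb E\max_iv_i\omega_i-\sum_ia_i\log v_i$. A minimizer exists because the first term is at least $\max_iv_i$. Put $b_i=\mathbb E[\omega_i;\ v_i\omega_i=\max_lv_l\omega_l]$. Stationarity gives $v_ib_i=a_i$, and hence $\mathbb E\max_iv_i\omega_i=1$. For every $u$,

$$\Phi(h(u))-\Phi(b)\le\langle v,h(u)\rangle-1\le\mathbb E\max_i\big(v_i\omega_i\,\mathrm e^{-E_i/u_i}\big)-1 .$$

The right-hand side is non-positive, and it is bounded away from zero on each set $\{u:u_i\le K\}$. On the other hand, if $u_i=\mathrm e^{Lv_i}$ and $L\to\infty$, then $Z_i/L\to v_i\omega_i$, so $h(u)\to b$. Therefore $\Phi^*=\Phi(b)$, and Lemma 1 shows that $U_i\to_p\infty$ for every $i$.

The bivariate margins of $C$ have density

$$(1+\vartheta)(xx')^\vartheta\big(x^\vartheta+x'^{\,\vartheta}\big)^{-2-1/\vartheta}\le\frac{1+\vartheta}{x}.$$

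For $l\ne i$, the conditional mean under $\rho$ of $u_ly_l\mathrm e^{-u_ly_l}$ given $y_i$ is therefore at most $\min\{1,(1+\vartheta)/\Lambda(y_i)\}$. It follows that

$$H_{il}(u)\le\int_0^\infty\mathrm e^{-t}\min\Big\{1,\frac{1+\vartheta}{\Lambda(t/u_i)}\Big\}\,\mathrm dt\longrightarrow0\qquad(u_i\to\infty).$$

Hence $A_{li}(U)\to_p0$ for $l\ne i$. Taking $g=1$ in (8) gives $A_{ii}(U)\to_p1$, and (8) then yields $\tilde p_i(g)\to_pP_i(g)$. ∎

## References

[1] Ascolani, F., Franzolini, B., Lijoi, A. and Prünster, I. (2024). Nonparametric priors with full-range borrowing of information. *Biometrika* **111**, 945–969.

[2] Berry, S.T. (1994). Estimating discrete-choice models of product differentiation. *RAND J. Econ.* **25**, 242–262.

[3] Catalano, M. and Del Sole, C. (2025). Hierarchical random measures without tables. arXiv:2505.02653.

[4] Csiszár, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3**, 146–158.

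[5] De Blasi, P., Lijoi, A. and Prünster, I. (2013). An asymptotic analysis of a class of discrete nonparametric priors. *Statist. Sinica* **23**, 1299–1321.

[6] Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.

[7] Franzolini, B., Lijoi, A., Prünster, I. and Rebaudo, G. (2025). Multivariate species sampling models. arXiv:2503.24004.

[8] Freedman, D. and Diaconis, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* **11**, 1109–1118.

[9] Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* **5**, 186–196.

[10] Griffin, J.E. and Leisen, F. (2017). Compound random measures and their use in Bayesian non-parametrics. *J. R. Stat. Soc. Ser. B* **79**, 525–545.

[11] Iturriaga, A., Sing Long, C.A. and Jara, A. (2022). On dependent Dirichlet processes for general Polish spaces. arXiv:2205.05635.

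[12] James, L.F. (2008). Large sample asymptotics for the two-parameter Poisson–Dirichlet process. *IMS Collections* **3**, 187–199.

[13] James, L.F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* **36**, 76–97.

[14] Jang, G.H., Lee, J. and Lee, S. (2010). Posterior consistency of species sampling priors. *Statist. Sinica* **20**, 581–593.

[15] Leisen, F., Lijoi, A. and Spanò, D. (2013). A vector of Dirichlet processes. *Electron. J. Stat.* **7**, 62–90.

[16] Lijoi, A., Nipoti, B. and Prünster, I. (2014). Bayesian inference with dependent normalized completely random measures. *Bernoulli* **20**, 1260–1291.

[17] Linero, A.R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

[18] Rubin, D.B. (1981). The Bayesian bootstrap. *Ann. Statist.* **9**, 130–134.

[19] Sato, K. (1999). *Lévy processes and infinitely divisible distributions.* Cambridge University Press, Cambridge.

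[20] Zhang, J. and Hu, Y. (2022). Large sample asymptotic analysis for normalized random measures with independent increments. arXiv:2207.03032.
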